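# Identifiable Object Positions without a Known Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant autoencoders can locate objects without labels, and their latent variables come with identifiability guarantees. These guarantees require the user to supply a warp of the image under which objects move by translation. We show that the warp can be left unknown. If one object explores a region and the frames are reconstructed, then the network's warp equals the true one there up to an affine map. The latent variables of well-separated objects are then exact affine functions of their true positions. The encoder is arbitrary, and the objects may be identical and may have arbitrary unknown textures. The exploring object must avoid one explicit class of patterns, which we call prisms. For every prism exact identifiability can fail, but identifiability up to bounded shifts still holds. For smooth objects we also treat finitely many frames with reconstruction error $\varepsilon$. The position error on a region of side $\ell$ is $O(\ell\varepsilon)$, and this rate is optimal.

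## 1 Introduction

A representation learned without labels is easier to trust when we can prove what it measures. For videos from a static camera, equivariance offers such a proof. If a decoder can only draw an object near a keypoint, and draws it in the same way everywhere, then accurate reconstruction forces keypoints to follow objects.

In real footage, objects turn and change size as they move. Anonymous (n.d.) handles this by warping each frame so that the motion becomes a translation. The main theorem of that paper states that perfect reconstruction identifies object positions up to permutations and shifts of at most $\min(s_\psi+f_w(s_O),s_\phi)/2$. Here $s_\psi$ and $s_\phi$ are the encoder and decoder receptive field sizes, and $f_w(s_O)$ is the warped object size. The warp is specified by hand for each scene, and the argument relies on its matching the transformations that generated the data. The user must therefore already know the centre of rotation, the perspective and any lens distortion.

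In this paper the true warp is unknown, and the network may use any warp, including one learned jointly with its weights. A wrong warp might then conspire with wrong object templates and wrong keypoints to produce the right images. We determine exactly which objects allow this.

Our contributions are:

1. A proof that reconstruction identifies the warp up to an affine map, and object positions up to the same map and one constant per keypoint (Theorem 1). Counterfactual images are then exactly correct.
2. A characterisation of the objects for which this fails, and a bounded-shift guarantee that covers them too (Theorem 2).
3. An optimal error rate for finite data and imperfect reconstruction (Theorem 3).

Table 1 places these results next to the two closest theorems.

| Work | Warp | Warp identified | Identical objects | Rate in the loss |
|---|---|---|---|---|
| This paper | unknown | ✓ | ✓ | ✓ |
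| Longa & Henriques (2024) | identity | ✗ | ✗ | ✗ |
| Anonymous (n.d.) | given | ✗ | ✗ | ✗ |

Table 1: Guarantees for keypoint autoencoders. The hypotheses we add are discussed in sec. 4.

## 2 Related Work

Warping an image to make a CNN equivariant to other transformations is due to Henriques & Vedaldi (2017), and the keypoint bottleneck follows Jakab et al. (2018). Anonymous (n.d.) combines the two. For pure translations, Longa & Henriques (2024) refine the shift bound to $\min(s_\psi/2+s_O/2-1,\ s_\phi/2-s_O/2+\Delta_G)$, where $\Delta_G$ accounts for the width of the rendered Gaussian. Our Lemma 1 formalises the locality argument of these last two papers. Both fix the coordinate system in advance.

Identifiability has also been obtained from other kinds of structure. Brady et al. (2023) and Lachapelle et al. (2023) identify object slots up to an invertible nonlinear map of each slot, which leaves the geometry of positions undetermined. Ahuja et al. (2022) use knowledge of the latent mechanisms, and Schmidt et al. (2025) use pairs of observations related by shared group actions. Efe & Ozakin (2026) discover translation actions from linear measurements of a stationary field, under a uniqueness assumption on its symmetries. We use no dynamics, pairing or stationarity.

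The geometric question behind our results goes back to Aleksandrov (1970). He studied one-to-one maps of a whole space that carry the translates of one set to translates of another, and gave conditions under which they are affine, with "quasi-cylinders" as exceptions. Our prisms are the analogue of his quasi-cylinders. We assume a smoother map, but treat arbitrary measurable colour patterns, bounded regions and approximate equality. The parallelogram step in Lemma 5 is an infinitesimal relative of the rhombus constructions used for the theorem of Beckman & Quarles (1953). Our stability proof uses the standard method of linearisation by compactness, together with geometric rigidity (John, 1961; Friesecke et al., 2002).

## 3 Method

We describe the scenes (sec. 3.1), the autoencoder (sec. 3.2) and the exceptional objects (sec. 3.3). We write $B(q,r)$ for an open disc, $B_r=B(0,r)$, and $\|\cdot\|$ for the $L^2$ norm. For a non-zero compactly supported $F$, let $\operatorname{cen}F$ and $\operatorname{cov}F$ be the mean and covariance of the density $|F|^2/\|F\|^2$.

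### 3.1 Scenes with an unknown equivariance

Images are defined on an open set $\Omega\subset\mathbb R^2$. A *warp* is a $C^1$ diffeomorphism onto an open subset of $\mathbb R^2$ with locally Lipschitz derivative. The scene has an unknown warp $f:\Omega\to W$.

There are $n$ objects with unknown templates $a_1,\dots,a_n$. Each is a non-zero, bounded, measurable, vector-valued function on $\mathbb R^2$ with compact essential support $K_i$. We choose units and origins so that $\operatorname{diam}K_i\le1$ and $\operatorname{cen}a_i=0$. Thus $K_i\subset\bar B_1$.

After subtracting the static background, a frame with non-overlapping objects at positions $u_i$, where $K_i+u_i\subset W$, is

$$x(p)=\sum_{i=1}^n a_i\big(f(p)-u_i\big).\tag{1}$$

We call the first object the *probe*, and write $a=a_1$ and $K=K_1$.

### 3.2 Autoencoders with a learned warp

The network has its own warp $g:\Omega\to W'$. Put $h=g\circ f^{-1}$. In the network's coordinates, object $i$ at position $u$ appears as

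$$a_i^u(w)=a_i\big(h^{-1}(w)-u\big),$$

extended by zero outside $W'$.

The encoder is any map from frames to keypoints $z_1,\dots,z_n\in\mathbb R^2$. The decoder is equivariant and has receptive radius $\rho$:

$$\hat x\big(g^{-1}(w)\big)=\phi\big(\{(j,w-z_j):|w-z_j|_\infty\le\rho\}\big),\qquad\phi(\emptyset)=0.\tag{2}$$

Here $\phi$ is any bounded measurable function. A CNN that maps blank input to blank output, applied to heatmaps of support radius $r$, has this form with $\rho=s_\phi/2+r$. We write $b_j$ for the image drawn by keypoint $j$ alone at the origin. It is supported in $[-\rho,\rho]^2$.

The *error* of a frame is $\|(\hat x-x)\circ g^{-1}\|_{L^2(W')}$. A frame is *separated* if the supports of the $a_i^{u_i}$ are more than $4\rho$ from each other and more than $2\rho$ from $\mathbb R^2\setminus W'$, in the $\ell^\infty$ distance. The dataset may contain other frames, about which we assume nothing.

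Opaque objects on a textured background also fit this model, if the decoder pastes an equivariant colour layer onto the background through an equivariant binary mask. Replace every input and output colour by its distance to the set of background colours. This gives (1) and (2) without increasing the error, provided the resulting templates are non-zero.

### 3.3 Prisms

A template is a *prism* if there are $k,\omega\in\mathbb R^2$ with $\langle k,\omega\rangle=1$, and $t_0\in\mathbb R$, such that its distributional derivative along $\omega$ vanishes off the lines

$$\langle k,v\rangle\in t_0+\mathbb Z.$$

In words, equally spaced parallel lines cut the pattern into strips, and inside every strip it is constant along one common transverse direction. A uniformly coloured parallelogram is a prism. A continuous template never is, since it would be constant along entire lines and hence zero.

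## 4 Theoretical Results

Our first result is that one moving object determines the coordinate system for all objects.

**Theorem 1 (Identifiability of warp and positions).** *Consider a scene and an autoencoder as in sec. 3, and a connected open set $U$ with $U+\bar B_1\subset W$. Assume:*

- *(A1) Some set of separated frames is reconstructed with zero error.*
- *(A2) The positions of the probe in these frames are dense in $U$.*
- *(A3) The probe is not a prism.*

*Let $V\neq\emptyset$ be connected, with $V+\bar B_5\subset U$. Then there are an invertible matrix $L$ and vectors $c,c_1,\dots,c_n$ with the following properties.*

1. *(Warp.) $g=Lf+c$ on $f^{-1}(V+\bar B_1)$.*
2. *(Positions.) Every separated frame with zero error has a permutation $\pi$ such that*
$$z_{\pi(i)}=Lu_i+c_{\pi(i)}\qquad\text{whenever }u_i\in V.\tag{3}$$
*Across all such frames, objects in $V$ that are assigned to the same keypoint have the same template.*
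3. *(Counterfactuals.) In such a frame, move any of the objects in $V$ to new positions in $V$, keeping the frame separated. Updating their keypoints by (3) and decoding gives exactly the new frame.*

Only the probe needs to move. The affine ambiguity is unavoidable, since $f$ and $Lf+c$ describe the same scenes after a change of templates. Assumption (A3) is also exactly what is needed.

**Theorem 2 (Prisms).**

1. *Let $a$ be any prism, $n=1$, $W=\mathbb R^2$ and $\rho\ge1$. There is an autoencoder with zero error on every frame for which neither $h$ nor $u\mapsto z_1$ is affine on any open set.*
2. *In Theorem 1, drop (A3) and let $V$ be convex. There are an invertible $L$ and a vector $c$ such that every separated frame with zero error has a permutation $\pi$ with*
$$|z_{\pi(i)}-Lu_i-c|_\infty\le C_K\,\rho\qquad\text{whenever }u_i\in V.$$
*The constant $C_K$ depends only on $K$.*

Thus identifiability up to an affine map and shifts of the order of the receptive field holds for every probe.

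For the quantitative result, call $h$ *$\Lambda$-regular* if $h$, $h^{-1}$ and $Dh$ are $\Lambda$-Lipschitz.

**Theorem 3 (Optimal stability).** *Let the templates be $C^1$ and let $h$ be $\Lambda$-regular. There are $\mu,C,\varepsilon_0>0$, depending only on the templates, $\Lambda$ and $\rho$, with the following property.*

*Let $Q$ be a square of side $\ell\ge1$ with $Q+B_{\mu+1}\subset W$, and let $\varepsilon\le\varepsilon_0$. Suppose every point of $Q+B_\mu$ is within $\varepsilon$ of the probe's position in some separated frame with error at most $\varepsilon$. Then there are an invertible $L$ and vectors $c,c_1,\dots,c_n$ such that*

$$\|h-(L\,\cdot+c)\|_{L^2(B(q,1))}\le C\ell\varepsilon\qquad\text{for all }q\in Q,$$

*and every separated frame with error $\varepsilon'\le\varepsilon_0$ has a permutation $\pi$ with*

$$|z_{\pi(i)}-Lu_i-c_{\pi(i)}|\le C(\ell\varepsilon+\varepsilon')\qquad\text{whenever }u_i\in Q.$$

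*The order $\ell\varepsilon$ of the position error cannot be improved for any $C^1$ template, already with $n=1$, $\Lambda=4$ and $\rho=1$.*

The coverage condition can be met with $O(\ell^2/\varepsilon^2)$ frames.

We outline the argument here and give full proofs in Appendices A and B. Locality matches keypoints to objects, and connectedness of $U$ forces all appearances of the probe to be translates of one pattern. Differentiating this relation gives an equation that is *linear* in the columns of $Dh^{-1}$. At extreme points of $K$ it becomes a family of difference equations. If the convex hull of $K$ is not a polygon, these force the columns to be affine, and their commutativity makes them constant. If it is a polygon, the columns are periodic, and any non-constant Fourier mode exhibits the probe as a prism. For stability, we linearise on discs of fixed size and join the resulting affine maps by geometric rigidity.

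**The added hypotheses.** Three of our conditions are absent from the earlier statements, and none can simply be deleted.

- *Separation.* Two distinct objects that always travel side by side can be drawn from one keypoint while the other keypoint stays fixed. This example meets the listed assumptions of both earlier theorems, so they also need a condition of this kind.
- *Equivariance of the decoder.* The earlier architectures give the decoder positional encodings, although their proofs treat it as equivariant. We allow absolute position to enter only through the background. Otherwise the decoder could memorise an object's distorted appearance at each location and compensate for a wrong warp.
- *Coverage.* If an object is seen at just two distant positions, a learned warp can displace the two copies independently.

When the correct warp is given, (A2) and (A3) are unnecessary. Lemma 1 then yields (3) with $L=I$, and places each object inside its keypoint's receptive field. This recovers the decoder term $s_\phi/2-s_O/2$ of Longa & Henriques (2024) for delta heatmaps. Their encoder term has no counterpart here because our encoder is unrestricted.

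## 5 Examples

We apply Theorem 1 to the three kinds of scene considered by Anonymous (n.d.), assuming (A1) and (A2) in each.

### 5.1 Translation

Let flat discs slide on a table seen through an unknown perspective and lens distortion. A template whose support has a non-polygonal convex hull is not a prism, by Proposition 6 and Theorem 2(1). Hence the learned warp removes both distortions, up to an affine map.

A uniform triangle works too, since every direction is transverse to two non-parallel sides. A uniform square does not, and neither does a sprite that is constant on the cells of a square grid. For these, Theorem 2(2) applies.

### 5.2 Rotation

Let $f$ be the log-polar map on a sector about an unknown centre, and assume (A3). Translations in the learned coordinates are then rotations and dilations about the true centre. The plain polar warp cannot reach zero error on such data, because $h(y)=(e^{y_1},y_2)$ is not affine.

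### 5.3 Scale

Let $f(p)=(\log(p_1-\alpha_1),\log(p_2-\alpha_2))$, and assume (A3). Two such maps with different $\alpha$ are not affinely related on any open set. The learned warp therefore determines the vanishing point $\alpha$, even if the network does not use this parametric family.

## 6 Conclusion

The equivariance of a keypoint autoencoder does not have to be specified in advance. Reconstructing one moving object identifies it up to an affine map unless the object is a prism, and for smooth objects it does so at an optimal rate.

Our results concern continuous images, a known number of objects and separated frames. They do not say whether training reaches a small error. The constants in Theorem 3 are not explicit, and we leave open the rate for objects with sharp edges.

## References

K. Ahuja, J. Hartford and Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.

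A. D. Aleksandrov. Mappings of families of sets. *Soviet Math. Dokl.*, 11:116–120, 1970; and *Dokl. Akad. Nauk SSSR*, 191(3):503–506, 1970.

Anonymous. Identifiable representation learning via architecture equivariances. Manuscript, n.d.

F. S. Beckman and D. A. Quarles. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.*, 4:810–815, 1953.

J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen and W. Brendel. Provably learning object-centric representations. *ICML*, 2023.

O. Efe and A. Ozakin. Blind recovery of latent domains via unsupervised symmetry discovery. arXiv:2606.17782, 2026.

G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55:1461–1506, 2002.

J. F. Henriques and A. Vedaldi. Warped convolutions: efficient invariance to spatial transformations. *ICML*, 2017.

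T. Jakab, A. Gupta, H. Bilen and A. Vedaldi. Unsupervised learning of object landmarks through conditional image generation. *NeurIPS*, 2018.

F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 14:391–413, 1961.

S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

M. Longa and J. F. Henriques. Unsupervised object detection with theoretical guarantees. arXiv:2406.07284, 2024.

T. Schmidt, S. Schneider and M. Bethge. Equivariance by contrast: identifiable equivariant embeddings from unlabeled finite group actions. arXiv:2510.21706, 2025.

## A Proof of Identifiability

### A.1 From keypoints to objects

**Lemma 1.** *A separated frame with error $\varepsilon<\min_i\|a_i^{u_i}\|$ has a permutation $\pi$ such that*

$$\|a_i^{u_i}-b_{\pi(i)}(\cdot-z_{\pi(i)})\|\le\varepsilon\qquad\text{for all }i.$$

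*Proof.* Distances here are in $\ell^\infty$. Let $O_i$ be the support of $a_i^{u_i}$, and let $N_i$ be its closed $2\rho$-neighbourhood. The $N_i$ are disjoint subsets of $W'$.

Some keypoint is within $\rho$ of $O_i$, since otherwise the output vanishes on $O_i$ and the error is at least $\|a_i^{u_i}\|$. No keypoint is within $\rho$ of two supports. With $n$ keypoints and $n$ objects, this defines a bijection $\pi$.

The square influenced by $z_{\pi(i)}$ lies in $N_i$. So on $N_i$ the input is $a_i^{u_i}$ and the output is $b_{\pi(i)}(\cdot-z_{\pi(i)})$. Both functions vanish outside $N_i$. ∎

Define the pseudometric $d(F,G)=\inf_\tau\|F(\cdot+\tau)-G\|$. For compactly supported functions the infimum is attained. We say that *$H(\varepsilon)$ holds on $U$* if

$$d(a^u,a^{u'})\le\varepsilon\qquad\text{for all }u,u'\in U.$$

This always includes the requirement $U+\bar B_1\subset W$.

**Lemma 2.** *Let $U$ be connected, with $U+\bar B_1\subset W$. If $\min_jd(a^u,b_j)\le\eta$ on a dense subset of $U$, then $H(2n\eta)$ holds on $U$.*

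*Proof.* The map $u\mapsto a^u$ is continuous into $L^2$. So the sets $U_j=\{u\in U:d(a^u,b_j)\le\eta\}$ are closed in $U$ and cover it. By connectedness, the intersection graph of the non-empty $U_j$ is connected. Adjacent indices satisfy $d(b_j,b_{j'})\le2\eta$. A path of at most $n-1$ edges gives the bound $\eta+2(n-1)\eta+\eta$. ∎

### A.2 A linear equation for the warp

For a Lipschitz vector field $Z$ defined near $\bar B_1$, we write $Z\cdot\nabla a=0$ if $\int a\operatorname{div}(\psi Z)=0$ for all $\psi\in C_c^\infty(\mathbb R^2)$.

**Lemma 3.** *Suppose $H(0)$ holds on an open set $U$. Then $\zeta(u)=\operatorname{cen}a^u$ is $C^1$ with invertible derivative. For each vector $\lambda$, the fields $X=(Dh)^{-1}\lambda$ and $Y=(D\zeta)^{-1}\lambda$ satisfy*

$$\big(X(u+\cdot)-Y(u)\big)\cdot\nabla a=0\qquad\text{for all }u\in U.\tag{4}$$

*Proof.* Put $J=|\det Dh|$. Then

$$\zeta(u)=\frac{\int|a(v)|^2\,h(u+v)J(u+v)\,dv}{\int|a(v)|^2\,J(u+v)\,dv}.$$

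Each integral is a convolution of a compactly supported integrable function with a locally Lipschitz function, so $\zeta$ is $C^1$.

By $H(0)$, there is a fixed $b$ with $a^u=b(\cdot-\zeta(u))$. For any Lipschitz $\chi$, a change of variables gives

$$\int a(v)\,\chi\big(h(u+v)-\zeta(u)\big)\,J(u+v)\,dv=\int b\chi.\tag{5}$$

Fix $u_0$ and $\psi$. Choose a Lipschitz $\chi$ with $\chi(h(u_0+v)-\zeta(u_0))J(u_0+v)=\psi(v)$ for $v$ near $\bar B_1$. The integrand of (5) is uniformly Lipschitz in $u$ near $u_0$. By Rademacher's theorem it is differentiable at $u_0$ for almost every $v$. Differentiating in a direction $t$ gives

$$\int a\,\big(\partial_t\psi-J\,\langle\nabla\chi,D\zeta(u_0)t\rangle\big)\,dv=0,$$

where $J$ is evaluated at $u_0+v$ and $\nabla\chi$ at $h(u_0+v)-\zeta(u_0)$.

For constant $\lambda$, the field $J(Dh)^{-1}\lambda=\pm\operatorname{adj}(Dh)\lambda$ is divergence-free, because mixed partial derivatives commute. Hence $J\langle\nabla\chi,\lambda\rangle=\operatorname{div}(\psi\,(Dh)^{-1}\lambda)$, and so

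$$\big(t-Dh(u_0+\cdot)^{-1}D\zeta(u_0)t\big)\cdot\nabla a=0.$$

If $D\zeta(u_0)t=0$, then $\partial_ta=0$. This forces $t=0$, since $a$ is non-zero with compact support. So $D\zeta(u_0)$ is invertible, and the choice $t=D\zeta(u_0)^{-1}\lambda$ gives (4). ∎

Equation (4) is linear in $(X,Y)$ and invariant under translating both fields. Convolving both with the same mollifier therefore gives a smooth solution on a slightly smaller domain.

### A.3 Solving the linear equation

Write $\Delta_eF(y)=F(y+e)-F(y)$.

**Lemma 4.** *Let $e,e'$ be independent vectors of length at most $\eta$. Suppose $\Delta_eF=\Delta_{e'}F=0$ at all points within distance $\eta$ of a segment $[p,q]$. Then $F(p)=F(q')$ for some $q'\in p+\mathbb Ze+\mathbb Ze'$ with*

$$q-q'\in P:=[-\tfrac12,\tfrac12]e+[-\tfrac12,\tfrac12]e'.$$

*In particular, $q'=q$ if $q-p\in\mathbb Ze+\mathbb Ze'$.*

*Proof.* As $t$ runs from $0$ to $1$, round the coordinates of $t(q-p)$ in the basis $e,e'$ to nearest integers, changing one coordinate at a time. This gives a path from $p$ to $q'$ with steps $\pm e,\pm e'$ that stays within $\eta$ of the segment. ∎

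Let $\Sigma=\operatorname{cov}a$, which is positive definite, and define the invertible matrix

$$M=\Sigma^{1/2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\Sigma^{-1/2}.$$

**Lemma 5.** *Let $R>5$. Let $X$ be smooth on $B_{R+1}$ and $Y$ smooth on $B_R$, and suppose (4) holds for $u\in B_R$.*

*(a) If $\operatorname{conv}K$ is a polygon, there are independent $e,e'\in K-K$, depending only on $K$, with $\Delta_eX=\Delta_{e'}X=0$ on $B_{R-1}$.*

*(b) If $\operatorname{conv}K$ is not a polygon, or if $a$ is not a prism, then $X$ is affine on $B_{R-4}$, with $DX\in\mathbb RM$.*

*Proof.* **Step 1: difference equations.** Fix $u$ and cut off $Z=X(u+\cdot)-Y(u)$ outside a neighbourhood of $\bar B_1$. Its flow $\Phi_t$ satisfies $\frac d{dt}(a\circ\Phi_t)=(Z\cdot\nabla a)\circ\Phi_t=0$ in distributions. So $\Phi_t$ preserves $a$, and hence $K$, for both signs of $t$.

If $v$ maximises or minimises $\langle\xi,\cdot\rangle$ on $K$, then $t\mapsto\langle\xi,\Phi_t(v)\rangle$ is extremal at $t=0$. Therefore

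$$\langle\xi,X(u+v)-Y(u)\rangle=0.\tag{6}$$

Let $\Xi$ be the set of unit vectors $\xi$ for which the maximiser $v_+(\xi)$ and the minimiser $v_-(\xi)$ are unique. It omits only countably many directions. The vector $e(\xi)=v_+(\xi)-v_-(\xi)$ has length at most $1$ and is the unique maximiser of $\langle\xi,\cdot\rangle$ on $K-K$. Subtracting the two instances of (6) gives

$$\langle\xi,\Delta_{e(\xi)}X\rangle=0\quad\text{on }B_{R-1}.\tag{7}$$

If $e(\xi)=e(\xi')$, then the pair $v_\pm(\xi)$ realises the width of $K$ in direction $\xi'$, so $v_\pm(\xi)=v_\pm(\xi')$. Thus $e(\Xi)$ is finite exactly when $v_+(\Xi)$ is finite, that is, when $\operatorname{conv}K$ is a polygon.

**Step 2: the hull is not a polygon.** Choose pairwise non-parallel $\xi_m\in\Xi$ such that the $e_m=e(\xi_m)$ are distinct and converge. No three $e_m$ are collinear, since the middle one could not be a unique maximiser.

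For $m\ne l$, (7) shows that $\Delta_{e_m}\Delta_{e_l}X$ is orthogonal to both $\xi_m$ and $\xi_l$ on $B_{R-2}$. Hence

$$\Delta_{e_m}\Delta_{e_l}X=0\quad\text{on }B_{R-2}.\tag{8}$$

We claim that a continuous $F$ with $\Delta_{e_m}F=0$ on $B_r$ for all large $m$ is constant on $B_{r-1}$. For $y\in B_{r-1}$ and large $m,m'$, we have

$$F(y)=F(y-e_m)=F(y+e_{m'}-e_m).$$

The vectors $e_{m+1}-e_m$ and $e_{m+2}-e_m$ are independent and tend to zero. Given $p,q\in B_{r-1}$, Lemma 4 therefore provides points $q'\to q$ with $F(q')=F(p)$. This proves the claim.

By (8) and the claim, each $\Delta_{e_l}X$ is constant on $B_{R-3}$. So $\Delta_{e_l}DX=0$ there for every $l$. Applying the claim again, $DX$ is constant on $B_{R-4}$.

**Step 3: the hull is a polygon.** Outside a countable set of directions, $e(\xi)$ is a value that is taken uncountably often. These values cannot all lie on one line through $0$, because the width $\langle\xi,e(\xi)\rangle$ of the positive-area set $K$ is bounded away from zero. Choose two independent such values $e,e'$. Each is taken at two non-parallel directions, so (7) proves (a).

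Two non-parallel directions with value $e$ share a maximiser $v_0$. So (6) gives $Y(u)=X(u+v_0)$.

By (a) and Lemma 4, $X$ takes equal values at points of $B_{R-2}$ that are congruent modulo $\mathbb Ze+\mathbb Ze'$. This disc contains the cell $P\subset\bar B_1$. Thus $X$ agrees on $B_{R-2}$ with a smooth periodic field

$$\tilde X(y)=\sum_k\alpha_k\exp(2\pi\mathrm i\langle k,y\rangle),$$

where $k$ ranges over the dual lattice. For $u\in P$, equation (4) reads $(\tilde X(u+\cdot)-\tilde X(u+v_0))\cdot\nabla a=0$. Taking Fourier coefficients in $u$ gives

$$\big(\exp(2\pi\mathrm i\langle k,v\rangle)-\exp(2\pi\mathrm i\langle k,v_0\rangle)\big)\,\alpha_k\cdot\nabla a(v)=0.$$

Suppose $\alpha_k\ne0$ for some $k\ne0$, and let $\omega$ be a non-zero real or imaginary part of $\alpha_k$. Since $a$ is real, $\partial_\omega a=0$ off the lines $\langle k,v-v_0\rangle\in\mathbb Z$.

If $\langle k,\omega\rangle=0$, then $a$ is constant along almost every full line in direction $\omega$. This gives $a=0$, which is excluded. Otherwise, rescaling $\omega$ shows that $a$ is a prism. So if $a$ is not a prism, $X$ is constant on $B_{R-2}$.

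**Step 4: the linear part.** Under either hypothesis of (b), $X-Y(0)$ agrees near $\bar B_1$ with an affine field. Let $N$ be its linear part. By (4) at $u=0$, the flow of this affine field preserves $a$. It therefore preserves $\|a\|$, so it has determinant one and preserves the measure $|a|^2dv$.

Consequently $\exp(tN)\,\Sigma\exp(tN)^{\mathsf T}=\Sigma$. Differentiating shows that $\Sigma^{-1/2}N\Sigma^{1/2}$ is skew-symmetric, so $N\in\mathbb RM$. ∎

**Proposition 6.** *Suppose $H(0)$ holds on $B_R$ with $R>5$. If $a$ is not a prism, or $\operatorname{conv}K$ is not a polygon, then $h$ is affine on $B_{R-4}$.*

*Proof.* Let $X_1,X_2$ be the columns of $(Dh)^{-1}$. Apply Lemma 3, mollify, apply Lemma 5(b), and let the mollification scale tend to zero. This shows that each $X_i$ is affine on $B_{R-4}$, with $DX_i=m_iM$.

In particular $h$ is smooth there. The $X_i$ are the pullbacks of the coordinate fields under $h$, so they commute:

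$$0=DX_2\,X_1-DX_1\,X_2=M(m_2X_1-m_1X_2).$$

The matrix $M$ is invertible and $X_1,X_2$ are pointwise independent. Hence $m_1=m_2=0$, and $Dh$ is constant. ∎

### A.4 Proof of Theorem 1

By (A1), (A2) and Lemmas 1 and 2, $H(0)$ holds on $U$. Each $q\in V$ is the centre of a disc in $U$ of radius greater than $5$. By Proposition 6, $h$ is affine near $\bar B(q,1)$. This affine map is locally constant in $q$, hence constant on the connected set $V$. It is invertible because $h$ is a diffeomorphism. This proves part 1.

Take a separated frame with zero error. Let $\pi$ be given by Lemma 1, and put $j=\pi(i)$. If $u_i\in V$, then

$$b_j(w-z_j)=a_i^{u_i}(w)=a_i\big(L^{-1}(w-Lu_i-c)\big).\tag{9}$$

Taking centroids gives (3), with $c_j=c-\operatorname{cen}b_j$. It follows that $a_i(v)=b_j(Lv+\operatorname{cen}b_j)$, so $j$ determines the template. This proves part 2.

Equation (9) remains true when $u_i$ moves within $V$ and $z_j$ moves according to (3). Each keypoint is thus still within $\rho$ of its object. The new frame is separated, so the receptive squares are disjoint, and the decoder outputs $\sum_jb_j(\cdot-z_j)=\sum_ia_i^{u_i}$. This proves part 3. ∎

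### A.5 Proof of Theorem 2

**Part 1.** Take $k,\omega,t_0$ from the definition of a prism, and let $\sigma(t)=\sin(2\pi t)/(4\pi)$. Set

$$h(y)=y+\sigma(\langle k,y\rangle)\,\omega,\qquad z_1=u+\sigma(\langle k,u\rangle+t_0)\,\omega,\qquad b_1=a.$$

Since $|\sigma'|\le\frac12$, the map $h$ is a diffeomorphism, and we take $g=h\circ f$. A frame determines $u$, so $z_1$ defines an encoder. Neither map is affine on any open set.

For fixed $u$, consider the diffeomorphism

$$v\mapsto h(u+v)-z_1=v+\big[\sigma(\langle k,u\rangle+\langle k,v\rangle)-\sigma(\langle k,u\rangle+t_0)\big]\omega.$$

It maps each line in direction $\omega$ increasingly onto itself, and it fixes the points with $\langle k,v\rangle\in t_0+\mathbb Z$. Hence it preserves $a$ almost everywhere. This says that $a^u=b_1(\cdot-z_1)$, so the error is zero.

**Part 2.** If $\operatorname{conv}K$ is not a polygon, the proof in sec. A.4 applies, and $|c_j-c|_\infty\le\rho$.

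Otherwise, $H(0)$ still holds on $U$. Lemma 3, mollification and Lemma 5(a) give $\Delta_eDh=\Delta_{e'}Dh=0$ on the convex set $V+B_4$. So $\Delta_eh$ and $\Delta_{e'}h$ are constant there. Define $L$ by letting these constants be $Le$ and $Le'$.

For $q\in V$, the map $h-L$ agrees on opposite sides of the cell $q+P$. Green's formula gives $\int_{q+P}\det Dh=|P|\det L$. Since $\det Dh$ has constant sign on the cell, $L$ is invertible. Also $\Delta_e\zeta=Le$ and $\Delta_{e'}\zeta=Le'$ on $V+B_3$.

Write $a^u=b(\cdot-\zeta(u))$. As $b$ is a translate of some $b_j$, its support has $\ell^\infty$ diameter at most $2\rho$. If $u,u'\in U$ and $u-u'\in K-K$, then the supports of $a^u$ and $a^{u'}$ meet, so

$$|\zeta(u)-\zeta(u')|_\infty\le2\rho.$$

In particular $|Le|_\infty,|Le'|_\infty\le2\rho$. By Steinhaus's theorem, $K-K$ contains a disc $\bar B_r$ with $r>0$. So $\zeta$ changes by at most $2\rho\lceil s/r\rceil$ along any segment in $U$ of length $s$.

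Apply Lemma 4 to $\zeta-L$ between any two points of $V$. It follows that the oscillation of $\zeta-L$ on $V$ is at most $2\rho(\lceil1/r\rceil+1)$. Let $c$ be one of its values on $V$.

Finally, let $u_i\in V$, and pick $v\in K$ and $v'\in K_i$. By Lemma 1, $z_{\pi(i)}$ is within $\rho$ of $h(u_i+v')$. This point lies in the support of $a^{u_i+v'-v}$, so it is within $2\rho$ of $\zeta(u_i+v'-v)$. That in turn is within $2\rho\lceil2/r\rceil$ of $\zeta(u_i)$. Adding these bounds proves the claim. ∎

## B Proof of Stability

In this appendix the templates are $C^1$, so none is a prism. Constants depend only on the templates, $\Lambda$ and $\rho$.

### B.1 Two elementary estimates

For $\Lambda$-regular $h$, the functions $a_i^u$ are uniformly Lipschitz on $\mathbb R^2$. Their supports have bounded diameter, and their norms are bounded below. A change of variables gives $\|a_i^u-a_i^{u'}\|\le C|u-u'|$.

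**Comparison.** Let $\tilde a_i^u$ be defined from a second regular map $\tilde h$, with both maps defined near $\bar B(u,1)$. Then

$$\|a_i^u-\tilde a_i^u\|\le C\|h-\tilde h\|_{L^2(B(u,1))}.\tag{10}$$

Indeed, $a_i^u(h(y))=\tilde a_i^u(\tilde h(y))$ for $y\in B(u,1)$. So the two functions differ by at most $C|h(y)-\tilde h(y)|$ at each of the points $h(y)$ and $\tilde h(y)$. Both vanish outside the two images of $B(u,1)$. Integrating over these images gives (10).

**Moments.** Suppose $F,G$ have supports of bounded diameter, $\|F\|$ is bounded below, and $\|F-G\|<\|F\|$. Then

$$|\operatorname{cen}F-\operatorname{cen}G|+|\operatorname{cov}F-\operatorname{cov}G|\le C\|F-G\|.\tag{11}$$

Indeed, the supports meet, so they lie in one disc of bounded radius. By Cauchy–Schwarz, the two normalised densities differ in $L^1$ by at most $4\|F-G\|/\|F\|$.

### B.2 Stability on a disc

**Proposition 7.** *There are $R\ge3$ and $C$ such that, if $h$ is $\Lambda$-regular on $B_{R+16}$ and $H(\varepsilon)$ holds on $B_{R+15}$, then $\|h-A\|_{L^2(B_R)}\le C\varepsilon$ for some affine map $A$.*

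*Proof.* **Step 1: choice of $R$.** Since $\operatorname{cen}a=0$, there is $\gamma>0$ such that $a$ does not vanish identically on any of the caps

$$\Gamma_\xi=\{v\in B_1:\langle\xi,v\rangle<-2\gamma\},\qquad|\xi|=1.$$

There is then $\kappa>0$ with

$$\int_{\Gamma_\xi}|Da(v)\tau|^2\,dv\ge\kappa|\tau|^2\qquad\text{for all unit }\xi\text{ and all }\tau.\tag{12}$$

To see this, suppose the integral vanishes for some $\tau\ne0$. Then $a$ is constant along $\tau$ in the half-plane $\langle\xi,v\rangle<-2\gamma$. From each point of this half-plane, a ray in direction $\tau$ or $-\tau$ stays inside it. So $a$ vanishes there, a contradiction. Continuity and compactness now give (12).

Put $R=3+1/\gamma$. For $t\ge R-1$,

$$y=|y|\xi,\quad|y|\le t+\gamma,\quad v\in\Gamma_\xi\quad\Longrightarrow\quad y+v\in B_t.\tag{13}$$

This holds because $|y+v|^2<|y|^2-4\gamma|y|+1$. The right side is convex in $|y|$ and is at most $t^2$ at both $|y|=0$ and $|y|=t+\gamma$.

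**Step 2: normalisation.** Suppose no constant $C$ works. Then there are $\Lambda$-regular maps $h_\nu$ satisfying $H(\varepsilon_\nu)$ whose $L^2(B_R)$ distances $\delta_\nu$ from the affine maps obey $\delta_\nu>\nu\varepsilon_\nu$. The $\delta_\nu$ are bounded, so $\varepsilon_\nu\to0$.

Subtract $h_\nu(0)$ and pass to a subsequence converging locally in $C^1$. The limit is $\Lambda$-regular and satisfies $H(0)$ by (10). By Proposition 6, it equals an invertible affine map on $B_{R+11}$.

The $L^2(B_R)$ projections $A_\nu$ of $h_\nu$ onto the affine maps converge to that map. Replace $h_\nu$ by $A_\nu^{-1}\circ h_\nu$. This changes $\Lambda$, $\varepsilon_\nu$ and $\delta_\nu$ by bounded factors. Dropping the index $\nu$, we now have $h=\mathrm{id}+X$, where $X$ is orthogonal to the affine maps in $L^2(B_R)$ and

$$X\to0\text{ in }C^1(\bar B_{R+10}),\qquad\|X\|_{L^2(B_R)}=\delta,\qquad\varepsilon/\delta\to0.$$

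Define

$$Y(u)=\operatorname{cen}a^u-\operatorname{cen}a^0-u,\qquad\beta=a-a^0.$$

Apply (10) with $\tilde h=\mathrm{id}$, and then (11). This gives $Y\to0$ uniformly on $B_{R+9}$, and

$$\|\beta\|+\|Y\|_{L^2(B_{R-1})}\le C\delta.\tag{14}$$

By (11), a translation realising $d(a^u,a^0)$ is within $C\varepsilon$ of $u+Y(u)$. Since $a^u$ is Lipschitz with bounded support, the residual

$$r(u,v)=|a^u(v+u+Y(u))-a^0(v)|$$

satisfies $\|r(u,\cdot)\|\le C\varepsilon$.

**Step 3: linearisation.** Let $u\in B_{R+7}$ and $v\in B_1$. For large $\nu$, the contraction principle gives $y\in\bar B(u+v,1)$ with $y+X(y)=u+v+Y(u)$. Since $DX\to0$ uniformly,

$$y-u=v+Y(u)-X(u+v)+o(1)\big(|Y(u)|+|X(u+v)|\big).$$

Now $a^u(v+u+Y(u))=a(y-u)$, and $Da$ is uniformly continuous. Hence

$$\big|Da(v)\big(X(u+v)-Y(u)\big)-\beta(v)\big|\le r(u,v)+\theta\big(|X(u+v)|+|Y(u)|\big),\tag{15}$$

where $\theta=\theta_\nu\to0$ does not depend on $u$ or $v$.

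**Step 4: control on a larger disc.** Let $E(t)=\|X\|_{L^2(B_t)}+\|Y\|_{L^2(B_t)}$. For $R-1\le t<R+7$, put $t'=\min(t+\gamma,R+7)$.

For $u=|u|\xi\in B_{t'}$, square (15) and integrate over $v\in\Gamma_\xi$. By (13), $X$ is evaluated only in $B_t$. Using (12), we get

$$\kappa|Y(u)|^2\le C\big(E(t)^2+\|\beta\|^2+\varepsilon^2+\theta^2|Y(u)|^2\big).$$

For $y=|y|\xi\in B_{t'}$, put $u=y-v$ in (15), square, and integrate over $v\in\Gamma_{-\xi}$. Now $Y$ is evaluated only in $B_t$, so

$$\kappa|X(y)|^2\le C\Big(E(t)^2+\|\beta\|^2+\int_{\Gamma_{-\xi}}r(y-v,v)^2\,dv+\theta^2|X(y)|^2\Big).$$

For large $\nu$, the terms containing $\theta^2$ can be absorbed on the left. Integrating both inequalities over $B_{t'}$ gives $E(t')\le C(E(t)+\|\beta\|+\varepsilon)$. Starting from (14), a fixed number of such steps yields

$$E(R+7)\le C\delta.\tag{16}$$

**Step 5: compactness.** By (14) and (16), a subsequence of $(X,Y,\beta)/\delta$ converges weakly in $L^2(B_{R+7})\times L^2(B_{R+7})\times L^2(B_1)$ to some $(X_*,Y_*,\beta_*)$. Dividing (15) by $\delta$ and passing to the limit gives

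$$Da(v)\big(X_*(u+v)-Y_*(u)\big)=\beta_*(v)\quad\text{a.e. on }B_{R+6}\times B_1.\tag{17}$$

We show that $X/\delta$ converges strongly on $B_R$. The matrix $G=\int Da^{\mathsf T}Da$ is invertible by (12). Put $u=y-v$ in the expression on the left of (15), multiply by $Da(v)^{\mathsf T}$, and integrate over $B_1$. This gives

$$G\,\frac{X(y)}\delta=\int Da(v)^{\mathsf T}Da(v)\,\frac{Y(y-v)}\delta\,dv+\int Da(v)^{\mathsf T}\,\frac{\beta(v)}\delta\,dv+\mathcal R(y).$$

By (16), $\|\mathcal R\|_{L^2(B_R)}\le C(\varepsilon/\delta+\theta)\to0$. The two integrals are uniformly bounded, and by weak convergence they converge for every $y\in B_R$. So they converge in $L^2(B_R)$.

It follows that $\|X_*\|_{L^2(B_R)}=1$, and that $X_*$ is orthogonal to the affine maps on $B_R$.

**Step 6: contradiction.** Mollify (17) in $u$ at scale $\eta<1$, and differentiate in the $i$th coordinate of $u$. This removes $\beta_*$, so the pair $(\partial_iX_*^\eta,\partial_iY_*^\eta)$ satisfies (4) on $B_{R+5}$. By Lemma 5(b), $D\partial_iX_*^\eta=m_iM$ on $B_{R+1}$.

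Equality of the mixed partial derivatives gives $m_1M(0,1)^{\mathsf T}=m_2M(1,0)^{\mathsf T}$, so $m_1=m_2=0$. Thus $X_*^\eta$ is affine on $B_R$, and letting $\eta\to0$ shows that $X_*$ is too. This contradicts Step 5. ∎

### B.3 Upper bounds in Theorem 3

Take $\mu=R+15$ and $\varepsilon_0$ small. Lemma 1 and the Lipschitz dependence of $a^u$ on $u$ give $\min_jd(a^u,b_j)\le C\varepsilon$ on $Q+B_\mu$. By Lemma 2, $H(C\varepsilon)$ holds there. Proposition 7 then provides, for each $q\in Q$, an affine map $A_q$ with linear part $L_q$ such that

$$\|h-A_q\|_{L^2(B(q,3))}\le C\varepsilon.\tag{18}$$

**The linear parts nearly agree up to rotations.** Compare $A_q$ with the first-order Taylor polynomial of $h$ on $B(q,s)$, for $0<s\le1$. This gives $|L_q-Dh(q)|\le C(\varepsilon/s^2+s)$, and hence $|L_q-Dh(q)|\le C\varepsilon^{1/3}$. So for small $\varepsilon_0$, all the $A_q$ are $2\Lambda$-regular and have the same orientation.

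Applying (10) with $\tilde h=A_q$, and then (11), gives

$$\operatorname{cen}a_i^q=A_q(q)+O(\varepsilon),\qquad\operatorname{cov}a^q=L_q\Sigma L_q^{\mathsf T}+O(\varepsilon).\tag{19}$$

Fix $q_0\in Q$. By $H(C\varepsilon)$ and (11), $\operatorname{cov}a^q=\operatorname{cov}a^{q_0}+O(\varepsilon)$. Thus the matrix

$$S_q=\Sigma^{-1/2}L_{q_0}^{-1}L_q\Sigma^{1/2}$$

satisfies $S_qS_q^{\mathsf T}=I+O(\varepsilon)$ and $\det S_q>0$. Therefore $\operatorname{dist}(S_q,SO(2))\le C\varepsilon$.

Let $\bar h$ be the convolution of $h$ with a fixed smooth even probability density supported in $B_1$. By (18),

$$\bar h=A_q+O(\varepsilon),\qquad D\bar h=L_q+O(\varepsilon)\qquad\text{on }B(q,1).\tag{20}$$

So $F(y)=\Sigma^{-1/2}L_{q_0}^{-1}\bar h(\Sigma^{1/2}y)$ satisfies $\operatorname{dist}(DF,SO(2))\le C\varepsilon$ on the parallelogram $\Pi=\Sigma^{-1/2}Q$.

**One affine map works on all of $Q$.** We use Theorem 3.1 of Friesecke et al. (2002). It states that for a bounded connected Lipschitz domain $\Pi\subset\mathbb R^2$ and any $F\in W^{1,2}(\Pi;\mathbb R^2)$, there is $S\in SO(2)$ with

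$$\|DF-S\|_{L^2(\Pi)}\le C(\Pi)\,\|\operatorname{dist}(DF,SO(2))\|_{L^2(\Pi)}.$$

The constant is unchanged by translating or dilating $\Pi$.

Fix $y\in\Pi$, and let $\Pi=\Pi_0\supset\Pi_1\supset\cdots$ be dyadic sub-parallelograms containing $y$. By this theorem and Poincaré's inequality, there are rigid motions $T_m$ such that the root mean square of $F-T_m$ on $\Pi_m$ is at most $C2^{-m}\ell\varepsilon$. We use the same $T_0$ for every $y$.

Equivalence of norms on affine maps gives $|T_m(y)-T_{m+1}(y)|\le C2^{-m}\ell\varepsilon$. Continuity of $F$ gives $T_m(y)\to F(y)$. Summing, $|F-T_0|\le C\ell\varepsilon$ on $\Pi$.

Undoing the linear changes of variables gives an invertible affine map $A(y)=Ly+c$ with $|\bar h-A|\le C\ell\varepsilon$ on $Q$. By (20), $|A_q-A|\le C\ell\varepsilon$ on $Q\cap B(q,1)$. This set contains a square of side $\frac12$, so the same bound, with a larger constant, holds on $B(q,1)$. Together with (18), this proves the estimate for the warp.

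**Positions.** Take a separated frame with error $\varepsilon'\le\varepsilon_0$. Let $\pi$ be given by Lemma 1, and put $j=\pi(i)$. If $u_i\in Q$, then (11) and (19) give

$$z_j+\operatorname{cen}b_j=\operatorname{cen}a_i^{u_i}+O(\varepsilon')=A_{u_i}(u_i)+O(\varepsilon+\varepsilon')=Lu_i+c+O(\ell\varepsilon+\varepsilon').$$

Setting $c_j=c-\operatorname{cen}b_j$ completes the proof. ∎

### B.4 Optimality in Theorem 3

Let $a$ be any $C^1$ template. Take $n=1$, $\rho=1$, $W=\mathbb R^2$ and $Q=[0,\ell]^2$. For $0<\eta\le1/(4\pi)$, set

$$h(y)=y+\big(\eta\ell\sin(2\pi y_1/\ell),\,0\big),\qquad b_1=a,\qquad z_1=h(u).$$

The map $h$ is $4$-regular for every $\ell\ge1$. On $B(u,1)$ it differs from the translation $y\mapsto y-u+h(u)$ by at most $2\pi\eta$. By (10), every frame has error at most $C_1\eta$, where $C_1$ depends only on $a$. Given a small $\varepsilon>0$, choose $\eta=\varepsilon/C_1$.

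The second difference of $z_1$ at the positions $(0,0)$, $(\ell/4,0)$ and $(\ell/2,0)$ has length $2\eta\ell$, while that of an affine map is zero. So every affine function of $u$ misses $z_1$ at one of these positions by at least

$$\frac{\eta\ell}{2}=\frac{\ell\varepsilon}{2C_1}.\qquad∎$$
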